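# Which Finite Excitation Conditions Allow Piecewise-Constant Parameters to Be Identified When the Regressor Is Measured in White Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—A linear regression equation with piecewise-constant parameters is considered when both the output and the regressor are measured in white noise. The regressor and its first $r\ge1$ derivatives are bounded in mean square, and it is finitely exciting on a known list of windows with given levels. For finitely many jumps and a regressor independent of the noise, such a list is proved to guarantee consistent identification if and only if no scalar function from $L_{4+1/r}$ satisfies it. If the noise can reach the regressor through an unknown feedback loop, the space becomes $L_{8r/(2r-1)}$. For $r=1$ these are $L_5$ and $L_8$, in place of the familiar $L_2$. Sufficiency is attained by a finite-dimensional resetting filter, and necessity holds for all estimators. For every finite list with bounded average levels, the minimax error is found up to a constant factor. Given a priori bounds, unknown jump times cost at most a factor of order $\sqrt{\ln t}$.

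## I. INTRODUCTION

Much recent work on the linear regression equation (LRE) replaces persistent excitation with weaker conditions. The usual ones are finite excitation (FE) on one or several windows, and non-square-integrability of a scalar regressor [1]–[4]. They are derived for an exactly known regressor. In practice the regressor is measured, and its noise remains after its excitation has faded.

The known results can be sorted into three groups.

1. The regressor is exact. Piecewise-constant parameters are treated in [1], [2], [4]. For constant parameters and output noise, least squares converges under very weak excitation, even in feedback [5].
2. The regressor is noisy, but the excitation is persistent or stationary. This is the classical errors-in-variables theory [6]–[8].
3. The regressor is noisy and weakly exciting, the data are sampled, and there is no feedback. Total least squares is then consistent if the smallest eigenvalue of the Gram matrix of $N$ samples grows faster than $\sqrt N$ [9]. The same square-root boundary governs regression with many weak instruments [10], [11].

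No exact condition appears to be known for a noisy regressor in continuous time, for arbitrary FE windows, or in feedback. These are the circumstances of adaptive control.

The starting point here is the work of Glushchenko, Petrov and Lastochkin [1]. They identify piecewise-constant parameters with weighted integral filters that are reset on finite windows. They also test the method on a regressor contaminated by white noise, although their analysis assumes exact data. The present paper determines which FE conditions suffice in that noisy setting, and what accuracy they guarantee.

The answer depends on whether there is feedback. Let the regressor have one mean-square bounded derivative, and let its excitation level on $[0;N]$ be $N^\gamma$. Identification can then be guaranteed exactly when $\gamma\ge3/5$ in open loop and $\gamma\ge3/4$ in closed loop. The reason is that a loop can subtract from the regressor almost all of the part that is predictable from the measurements. Smoothness forces this subtraction to lag, and the remaining information comes from the lag.

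Several tools are borrowed. The exponent $4+1/r$, random-sign priors, and weights obtained from an extremal problem come from Ingster's theory of signal detection [12]. Using past data as instruments is standard [7]. Intersecting confidence sets follows [13], [14]. The contributions are the identification criterion for arbitrary lists of windows, the matching error bounds, and the closed-loop exponent.

Section II gives the definitions and Section III states the problem. The estimation laws are derived in Section IV and analyzed in Section V. Section VI contains examples.

## II. PRELIMINARIES

Below, $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ the maximum norm, and $\|\cdot\|$ the Frobenius norm. The interval $[j;j+1]$, $j=0,1,\dots$, is called *cell* $j$, and $G_j=\int_j^{j+1}\varphi\varphi^Tdt$. For a window $J$, the notation $j\in J$ means that cell $j$ lies in $J$. The constants $c,C>0$ may change from line to line.

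**Definition 1.** *The regressor $\varphi$ is FE on a window $J$ with level $\alpha>0$ if*
$$\int_J\varphi\varphi^Tdt\ge\alpha I.\tag{1}$$

**Definition 2.** *A schedule $\mathcal S$ is a nonempty, finite or countable list of distinct bounded windows $J_k\subset[0;\infty)$ with integer ends, lengths $T_k\ge1$ and levels $\alpha_k>0$. The windows may overlap. A regressor meets $\mathcal S$ if it is FE on every $J_k$ with level $\alpha_k$. It meets $\mathcal S$ up to amplitude if $c\varphi$ meets $\mathcal S$ for some, possibly random, $c>0$.*

**Definition 3.** *For $q\ge2$, the excitation index of $\mathcal S$ is*
$$\begin{aligned}\Lambda_q(\mathcal S)&=\inf\Big\{\int_0^\infty|\omega|^{2q}dt:\ \text{the scalar function }\omega\text{ meets }\mathcal S\Big\}\\&=\inf\Big\{\sum_jp_j^q:\ p_j\ge0,\ \sum_{j\in J_k}p_j\ge\alpha_k\ \ \forall k\Big\}.\end{aligned}\tag{2}$$

The two expressions agree by Jensen's inequality. Thus $\Lambda_q(\mathcal S)=\infty$ means that no function from $L_{2q}$ meets $\mathcal S$.

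Two standard facts are used [15]. First, a continuous local martingale $N$ with $N(0)=0$ satisfies, for $a,\ell>0$,
$$\mathbb P\{|N(t)|>\tfrac a2\langle N\rangle(t)+\ell/a\}\le2e^{-\ell}.\tag{3}$$

Second, let $dz=f\,dt+dW$, $z(0)=0$, where $W$ is a standard Wiener process and $f$ is adapted and bounded on $[0;t]$. Let $D(\tau,z)$ be the conditional mean of $f(\tau)$ given the past of $z$. Then the law $P$ of $z$ has density $\exp(\int D^Tdz-\frac12\int|D|^2d\tau)$ with respect to Wiener measure. For two such laws, the Kullback–Leibler divergence on $[0;t]$ is therefore
$$\mathrm{KL}_t(P,P')=\tfrac12\,\mathbb E_P\int_0^t|D(\tau,z)-D'(\tau,z)|^2d\tau.\tag{4}$$

## III. PROBLEM STATEMENT

The regressor $\varphi\in\mathbb R^n$ and the LRE output are measured in white noise:
$$dx=\varphi\,dt+dv,\qquad dy=\varphi^T\Theta(t)\,dt+dw,\qquad (v;w)=\Gamma W.\tag{5}$$
Here $x(0)=0$, $y(0)=0$, $\Gamma$ is a constant matrix, and $W$ is an $(n+1)$-dimensional standard Wiener process with respect to a filtration $\mathcal F_t$. The unknown function $\Theta(t)$ is deterministic and piecewise constant. Its jump times are unknown.

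**Assumption 1.** *For an integer $r\ge1$, the derivative $\varphi^{(r-1)}$ is locally absolutely continuous. For some $M$ and all $t,j$,*
$$|\Theta(t)|\le M,\qquad\|\Gamma\|\le M,\qquad\mathbb E\int_j^{j+1}\sum_{i=0}^r|\varphi^{(i)}|^2dt\le M^2.\tag{6}$$

**Definition 4.** *The regressor is of open-loop type if its whole path is $\mathcal F_0$-measurable, and hence independent of the noise. It is of closed-loop type if it is only required to be $\mathcal F_t$-adapted.*

In a stable linear loop, for example, the noise-driven part of the regressor satisfies (6) if the noise reaches it with relative degree at least $r+1$. The exponents of the two types are
$$q=2+\frac1\beta,\qquad\beta=\begin{cases}2r&\text{in open loop},\\ r-\frac12&\text{in closed loop},\end{cases}\qquad q'=\frac q{q-1}=\frac{2\beta+1}{\beta+1}.\tag{7}$$

An estimator $\hat\Theta(t)$ is any measurable function of the record $(x,y)$ on $[0;t]$. It has no access to a noise-free signal. It does not know the feedback law, which may depend on $\Theta$.

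It is required to find all schedules for which one estimator makes $\tilde\Theta=\hat\Theta-\Theta$ tend to zero for every regressor that meets the schedule. For finite schedules, the best guaranteed accuracy is required.

## IV. MAIN RESULT

The solution has two parts: a choice of weights for the cells, and a filter that is reset on each cell.

### A. Excitation Weights

**Proposition 1.** *Let $\mathcal S$ be finite and $\Lambda=\Lambda_q(\mathcal S)$. The second infimum in (2) is attained at a finitely supported $p$, and every regressor that meets $\mathcal S$ satisfies*
$$\sum_jp_j^{q-1}G_j\ge\Lambda I.\tag{8}$$
*If $\alpha_k\le T_k$ for all $k$, then $p_j\le4$ for all $j$.*

*Proof.* Minimize $\sum|p_j|^q$ under the window constraints alone. This is a coercive convex problem in finitely many variables. Its optimality conditions give multipliers $\mu_k\ge0$, positive only for active constraints, such that $p_j\ge0$ and
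$$p_j^{q-1}=\sum_{k:\,j\in J_k}\mu_k.\tag{9}$$
Multiplying by $p_j$ and summing gives $\Lambda=\sum_k\mu_k\alpha_k$. The left side of (8) equals $\sum_k\mu_k\int_{J_k}\varphi\varphi^Tdt$, so (8) follows.

Now fix $j$ with $p_j>0$. Each window in (9) has at least half of its cells at or after $j$, or at least half at or before $j$. One of these two families, say the first, carries at least half of the sum (9).

Among its members with $\mu_k>0$, take the window $J_k$ with the smallest right end. Every cell $l\ge j$ of $J_k$ belongs to all these members. Hence $p_l^{q-1}\ge p_j^{q-1}/2$, and so $p_l\ge p_j/2$. The constraint of $J_k$ is active, which gives $T_k\ge\alpha_k\ge T_kp_j/4$. ∎

**Proposition 2.** *If $\Lambda_q(\mathcal S)=\infty$, there are weights $\rho_j\ge0$ with $\sum_j\rho_j^{q'}\le1$ such that*
$$\lambda_{\min}\Big(\sum_{j<t}\rho_jG_j\Big)\to\infty\tag{10}$$
*for every regressor that meets $\mathcal S$ up to amplitude.*

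*Proof.* The indices of the finite parts of $\mathcal S$ are unbounded. Otherwise the minimizers for the first $k$ windows would have a cellwise convergent subsequence as $k\to\infty$. Its limit would satisfy all constraints and, by Fatou's lemma, belong to $\ell_q$.

Choose finite parts with indices $\Lambda_i\ge2^{iq}$, $i\ge1$, and minimizers $p^{(i)}$. Put $\rho^{(i)}_j=(p_j^{(i)})^{q-1}/\Lambda_i$. The $\ell_{q'}$ norm of $\rho^{(i)}$ is $\Lambda_i^{-1/q}\le2^{-i}$. If $c\varphi$ meets $\mathcal S$, then (8) gives $\sum_j\rho_j^{(i)}G_j\ge c^{-2}I$ for every $i$. Take $\rho=\sum_i\rho^{(i)}$. ∎

### B. Filtration over a Time Window

A *tuning* is a deterministic sequence of weights $\rho_j\ge0$ and integer bandwidths $\sigma_j\ge1$. Cells with $\rho_j=0$ are skipped. On cell $j$ the measured regressor is filtered as
$$d\zeta=\sigma_j(dx-\zeta\,dt),\qquad\zeta(j)=0.\tag{11}$$
The following Itô integrals are accumulated:
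$$\Omega_j=\int_j^{j+1}\zeta\,dx^T,\quad\Upsilon_j=\int_j^{j+1}\zeta\,dy,\quad\Omega(t)=\sum_{j+1\le t}\rho_j\Omega_j,\quad\Upsilon(t)=\sum_{j+1\le t}\rho_j\Upsilon_j.\tag{12}$$

**Proposition 3.** *Let Assumption 1 hold. There are constants $\kappa=\kappa(r)>0$ and $C_0=C_0(n,r,M)$, random variables $d_j\ge0$, and matrix martingale differences $N_j,N_j'$ such that, for all unit vectors $e$,*
$$e^T\Omega_je\ge\kappa\,e^TG_je+e^TN_je-d_j,\tag{13}$$
$$\mathbb E\Big(\|N_j\|^2+\|N_j'\|^2+\int_j^{j+1}|\zeta|^2dt\Big)\le C_0\sigma_j,\qquad\mathbb E\,d_j\le C_0\sigma_j^{-\beta}.\tag{14}$$
*If $\Theta$ is constant on cell $j$, then*
$$\Upsilon_j-\Omega_j\Theta=\int_j^{j+1}\zeta\,(dw-\Theta^Tdv)=N_j'\,(-\Theta;1).\tag{15}$$

*Proof.* Shift the cell to $[0;1]$ and write $\sigma=\sigma_j$. Split $\zeta=g+\nu$, where
$$\dot g=\sigma(\varphi-g),\qquad d\nu=-\sigma\nu\,dt+\sigma\,dv,\qquad g(0)=\nu(0)=0.$$
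Then $\int|g|^2\le\int|\varphi|^2$ and $\mathbb E|\nu(t)|^2\le M^2\sigma/2$, so $\mathbb E\int|\zeta|^2\le C\sigma$.

Put $N_j'=\int\zeta\,d(v;w)^T$. Identity (15) follows from (5), and the bound on $N_j'$ follows from the Itô isometry. Next,
$$\Omega_j=\int g\varphi^Tdt+\int\nu\varphi^Tdt+\int\zeta\,dv^T.$$
The last term has second moment at most $C\sigma$ and is included in $N_j$.

*The first term.* Let $f=e^T\varphi$ and $h=e^Tg$, so that $f=h+\dot h/\sigma$. Then
$$\int hf=\int h^2+\frac{h(1)^2}{2\sigma}\ge\int h^2.$$
It is claimed that
$$\kappa\int f^2\le\int h^2+\sigma^{-2r}\int(f^{(r)})^2.\tag{16}$$
Divide the cell into $\sigma$ equal parts and rescale each to unit length. It then suffices to prove (16) for $\sigma=1$, with no condition on $h(0)$.

Let $P$ be the Taylor polynomial of $f$ at zero of degree $r-1$. Then $\|f-P\|_{L_2}\le\|f^{(r)}\|_{L_2}$. Put $\chi(t)=t(1-t)P(t)$. Equivalence of norms on polynomials and integration by parts give
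$$c\|P\|_{L_2}^2\le\int P\chi=\int h(\chi-\dot\chi)-\int(f-P)\chi\le C\|P\|_{L_2}\big(\|h\|_{L_2}+\|f^{(r)}\|_{L_2}\big).$$
This proves (16). The first term thus gives $\kappa\,e^TG_je$ in (13) and contributes $\sigma^{-2r}\int|\varphi^{(r)}|^2$ to $d_j$.

*The second term in open loop.* By the stochastic Fubini theorem it equals $\int dv\,\tilde g^T$, where $\tilde g(s)=\int_s^1\sigma e^{-\sigma(t-s)}\varphi(t)\,dt$. The function $\tilde g$ is $\mathcal F_0$-measurable and $\int|\tilde g|^2\le\int|\varphi|^2$. So this term is included in $N_j$, and (14) holds with $\beta=2r$.

*The second term in closed loop.* Now $\tilde g$ need not be adapted. Replace the future of $\varphi$ in $\tilde g$ with its Taylor prediction:
$$\Psi(s)=\sum_{i<r}c_i(s)\varphi^{(i)}(s),\qquad c_i(s)=\int_0^{1-s}\sigma e^{-\sigma\tau}\frac{\tau^i}{i!}\,d\tau\in[0;\sigma^{-i}].$$
This process is adapted and absolutely continuous. It satisfies $\Psi(1)=0$ and
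$$\dot\Psi=\sigma\Psi-\sigma\varphi+c_{r-1}\varphi^{(r)}.$$
The product $\nu\Psi^T$ vanishes at both ends of the cell. Integrating its differential gives
$$\int\nu\varphi^Tdt=\int dv\,\Psi^T+\sigma^{-1}\int c_{r-1}\,\nu\,(\varphi^{(r)})^Tdt.\tag{17}$$
The first integral on the right has bounded second moment and is included in $N_j$. The norm of the second is at most $\sigma^{-r}\int|\nu||\varphi^{(r)}|$, which is added to $d_j$. By the Cauchy–Schwarz inequality its mean is at most $C\sigma^{1/2-r}$. Hence (14) holds with $\beta=r-\frac12$. ∎

### C. Estimation Laws

For an infinite schedule, the weights of Proposition 2 are used with
$$\sigma_j=\big\lceil\rho_j^{-1/(\beta+1)}\big\rceil,\qquad\hat\Theta(t)=\Omega^{-1}(t)\Upsilon(t),\tag{18}$$
and $\hat\Theta=0$ while $\Omega$ is singular. This law needs neither $M$, nor $\Gamma$, nor the regressor amplitude.

For a fixed integer time $t$, a second law is used. It takes $\eta\in(0;1)$ and a list of $D$ nonzero tunings supported in $[0;t]$. Put $\ell=\ln(4nD/\eta)$ and $M_1=M\sqrt{1+M^2}$. For each tuning compute
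$$Q=\sum_j\rho_j^2\sigma_j,\qquad V=\sum_j\rho_j^2\int_j^{j+1}|\zeta|^2dt,$$
and form the test
$$|\Upsilon(t)-\Omega(t)\vartheta|_\infty\le M_1\sqrt{\ell Q}\,(1+V/Q).\tag{19}$$
The test does not change if all weights are multiplied by one positive constant.

For an integer $s\in[0;t]$, let $\mathcal C(s)$ be the set of $\vartheta$ with $|\vartheta|\le M$ that pass (19) for every listed tuning supported in $[s;t]$. These sets are compact, convex and increasing in $s$, and $\mathcal C(t)$ is the whole ball. The estimate is
$$\hat\Theta(t)=\text{the point of least norm in the first nonempty }\mathcal C(s).\tag{20}$$

## V. CONVERGENCE ANALYSIS

In this section $r$ and the regressor type are fixed, and $q$ is given by (7).

**Theorem 1.** *Let $\mathcal S$ be any schedule.*

1. *Let $\Lambda_q(\mathcal S)=\infty$. Then the law (18) gives $\tilde\Theta(t)\to0$ almost surely whenever Assumption 1 holds, $\Theta$ has finitely many jumps, and $\varphi$ meets $\mathcal S$ up to amplitude.*
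2. *Let $\Lambda_q(\mathcal S)<\infty$, let $\Gamma$ be invertible and known, and let $\Theta$ be one of two given distinct constant vectors. Then no estimator gives $\tilde\Theta(t)\to0$ in probability for both vectors and all regressors of the given type that satisfy Assumption 1 and meet $\mathcal S$. In open loop this remains true for deterministic regressors that are bounded together with $r$ derivatives.*

The proof is in subsection B of the Appendix. Since $2q=4+1/r$ in open loop and $2q=8r/(2r-1)$ in closed loop, this is the criterion stated in the abstract.

The same index determines the accuracy under finite excitation.

**Theorem 2.** *Let $\mathcal S$ be finite, $\alpha_k\le T_k$ for all $k$, and $\Lambda=\Lambda_q(\mathcal S)$. Let $\Theta$ be constant, and let $t$ be an integer such that all windows lie in $[0;t]$.*

1. *Under Assumption 1, for every $\eta\in(0;1)$ the law (20) with one suitable tuning gives*
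$$\mathbb P\{\varphi\text{ meets }\mathcal S\text{ and }|\tilde\Theta(t)|>C\Lambda^{-1/2}\}\le\eta,\qquad C=C(n,r,M,\eta).$$
2. *For invertible $\Gamma$ there are $c,M_0>0$, depending only on $n,r,\Gamma$, with the following property. For every estimator there exist $\Theta$ and a regressor of the given type that meets $\mathcal S$ and satisfies Assumption 1 with $M=M_0$, such that*
$$\mathbb P\{|\tilde\Theta(t)|\ge c\min(1,\Lambda^{-1/2})\}\ge1/4.$$

The next theorem allows any number of earlier jumps.

**Theorem 3.** *Let Assumption 1 hold with known $M$, let $t\ge2$ be an integer, and let $\eta\in(0;1)$. Let $\Theta$ be constant on $[s;t]$ for an unknown $s$. The following bounds hold with $C=C(n,r,M,\eta)$.*

1. *Let $\mathcal S$ be a known schedule with $\alpha_k\le T_k$, and let its part $\mathcal S'$ inside $[s;t]$ be nonempty. With a list of at most $t$ tunings that does not depend on $s$, the law (20) gives*
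$$\mathbb P\Big\{\varphi\text{ meets }\mathcal S'\text{ and }|\tilde\Theta(t)|>C\sqrt{\ln t/\Lambda_q(\mathcal S')}\Big\}\le\eta.$$
2. *Let the list consist of all tunings that have unit weights and one bandwidth $\sigma\le t$ on one window in $[0;t]$, and zero weights elsewhere. Then, for every window $J\subset[s;t]$ with integer ends and length $T$, and every $0<\alpha\le T$,*
$$\mathbb P\Big\{\varphi\text{ is FE on }J\text{ with level }\alpha\text{ and }|\tilde\Theta(t)|>C\sqrt{T^{q-1}\alpha^{-q}\ln t}\Big\}\le\eta.$$
*This law does not depend on $s$, $J$, $\alpha$, $r$ or the regressor type.*

Theorems 2 and 3 are proved in subsection C of the Appendix.

**Corollary 1.** *The condition $\Lambda_q(\mathcal S)=\infty$ is equivalent to:*

1. *$\sum_k\alpha_k^q/T_k^{q-1}=\infty$, for non-overlapping windows;*
2. *$\sum_N(\alpha_N/N)^q=\infty$, for the windows $[0;N]$, $N\ge1$, with nondecreasing levels $\alpha_N$.*

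**Corollary 2.** *Consider samples $X_l=\varphi_l+v_l$ and $Y_l=\varphi_l^T\Theta_l+w_l$ with $\sup_l\mathbb E|\varphi_l|^2<\infty$. Let $(v_l;w_l)$ be zero-mean Gaussian with a known nonsingular covariance, and independent of $\varphi_0,\dots,\varphi_l$ and the earlier noise. Let a cell be a block of $n$ samples. For finitely many jumps, a schedule guarantees consistent identification if and only if $\Lambda_2(\mathcal S)=\infty$, with or without feedback.*

Under these assumptions the $\sqrt N$ boundary of [9] is not the exact one. The level $\sqrt{N/\ln N}$ suffices, whereas $\sqrt N/\ln N$ does not.

Some knowledge of when the excitation occurs is unavoidable in Theorem 1.

**Proposition 4.** *Let $\Gamma$ be invertible. No estimator converges in probability for all constant $\Theta$ and all deterministic regressors that are bounded together with $r$ derivatives and are FE with level 1 on infinitely many cells.*

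In particular, non-square-integrability alone is insufficient for a noisy regressor. The last three statements are proved in subsection D of the Appendix.

## VI. EXAMPLES

The values below are computed from the theorems; no simulation is involved.

### A. Slowly Fading Excitation

By Corollary 1, the level $N^\gamma$ on $[0;N]$ suffices exactly when $\gamma\ge1-1/q$. The level $(j+1)^{-2a}$ on every cell $j$ corresponds to an amplitude that decays as $t^{-a}$. It suffices exactly when $a\le1/(2q)$.

TABLE I. CRITICAL EXPONENTS

| Regressor | Space $L_{2q}$ | Least $\gamma$ | Greatest $a$ |
|---|---|---|---|
| Open loop, $r=1$ | $L_5$ | $3/5$ | $1/5$ |
| Closed loop, $r=1$ | $L_8$ | $3/4$ | $1/8$ |
| Open loop, $r=2$ | $L_{9/2}$ | $5/9$ | $2/9$ |
| Closed loop, $r=2$ | $L_{16/3}$ | $5/8$ | $3/16$ |
| Sampled, either type | $\ell_4$ | $1/2$ | $1/4$ |

For $r=1$, the level $N^{2/3}$ thus guarantees identification in open loop, but not in closed loop.

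### B. One Excitation Interval

Let $r=1$, and let the schedule be one window of length $T$ and level $\alpha\le T$. Whenever it is small, the minimax error in the sense of Theorem 2 has order
$$T^{3/4}\alpha^{-5/4}\ \text{ in open loop},\qquad T^{3/2}\alpha^{-2}\ \text{ in closed loop}.$$
For an exactly measured deterministic regressor the order is $\alpha^{-1/2}$, whatever $T$ is. With a noisy regressor, the FE level alone therefore does not determine the accuracy.

The regressors simulated in the noisy experiment of [1] are multiples of $te^{-t}$. Every schedule they meet has a finite index. Part 2 of Theorem 3 gives an error bound for them without a prescribed time at which the resetting stops.

## VII. CONCLUSION

For a regressor measured in white noise, one index of the FE schedule decides whether piecewise-constant parameters with finitely many jumps can be identified. For finite schedules with bounded average levels, it also gives the minimax error up to a constant. Feedback changes the exponent of this index in continuous time, but not for sampled data.

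The results concern the worst regressor that meets the schedule. A known waveform, controller or noise-free instrument can make identification easier. The closed-loop lower bound uses derivatives bounded in mean square. The exact closed-loop condition for uniformly bounded derivatives, and the case of noise with unknown spectrum, are not settled here.

## APPENDIX

### A. Regressors That Are Hard to Distinguish

**Lemma 1.** *Let $\Gamma$ be invertible, $R>0$ and $0\le p_j\le\bar p$. For each type there is a family of regressors, indexed by constant $\Theta$ with $|\Theta|\le R$ and driven by independent fair signs, such that:*

1. *$G_j\ge p_jI$ for all $j$;*
2. *for every fixed sign sequence, the regressor is of the given type (deterministic in open loop), and $\mathbb E|\varphi^{(i)}(t)|^2\le C$ for all $t$ and $i\le r$;*
3. *the laws $P_\Theta$ of the record, averaged over the signs, satisfy for all $t$*
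$$\mathrm{KL}_t(P_\Theta,P_{\Theta'})\le C|\Theta-\Theta'|^2\sum_jp_j^q.\tag{A1}$$

*The constant $C$ depends only on $n,r,\Gamma,R,\bar p$.*

*Proof. Construction.* Pass to the equivalent record $z=\Gamma^{-1}(x;y)$. For each coordinate vector $e_i$, put $b_i=\Gamma^{-1}(e_i;e_i^T\Theta)$. On the ball $|\Theta|\le R$, the norm $|b_i|$ is bounded away from zero and is at most some $B$. The unit vector $b_i/|b_i|$ is Lipschitz in $\Theta$.

Set $\varphi=0$ on the cells with $p_j=0$. On any other cell put
$$\begin{aligned}&K=\lceil p_j^{-1/(2r)}\rceil,&&\delta=1&&\text{in open loop},\\&K=1,&&\delta=p_j^{2/(2r-1)}&&\text{in closed loop},\end{aligned}$$
and $a=2B\sqrt{p_j/K}$. Both $a$ and $\delta$ are bounded.

Divide the cell into $nK$ equal slots and assign $K$ of them to each coordinate. Fix $\psi_0\in C_c^\infty(0;1)$ with $\int\psi_0^2=1$. On a slot of coordinate $i$, let $\psi$ be the rescaled copy of $\psi_0$ with $\int\psi^2=1$, and let $u_\Theta=b_i/|b_i|$. Let $\varepsilon=\pm1$ be the $\mathcal F_0$-measurable sign of this slot. Define
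$$\varphi=\frac{a\psi}{|b_i|}(\varepsilon-m)\,e_i,\qquad\text{so that}\qquad dz=u_\Theta\,a\psi\,(\varepsilon-m)\,dt+dW.\tag{A2}$$

In open loop, $m=0$. To define $m$ in closed loop, put
$$X^u(t)=a\int^t\psi\,u^Tdz,\qquad u\in\mathbb R^{n+1}.$$
The integral starts at the beginning of the slot, and $X^u=0$ before it. Let $k(\tau)=\delta^{-1}\psi_0^2(\tau/\delta)$, a probability density on $(0;\delta)$, and
$$m[X]=k*\big(\tfrac12\tanh2X\big),\qquad m=m[X^{u_\Theta}].\tag{A3}$$
This is a causal feedback from the measurements. It is bounded and, since $\psi$ is smooth, Lipschitz in the path of $z$. So (A2) has a unique strong solution.

*Excitation.* Since $|m|\le1/2$, the matrix $G_j$ is diagonal with entries at least $Ka^2/(4B^2)=p_j$.

*Regularity.* Write $\|\cdot\|_b$ for the norm in $L_b(\mathbb P)$. The drift in (A2) has norm at most $\frac32a|\psi|$. Hence, for fixed or random signs and $s\le t$,
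$$\|X^u(t)-X^u(s)\|_6\le Ca|u|\Big(\int_s^t\psi^2\Big)^{1/2}.\tag{A4}$$
In particular, $\|X^u(t)\|_6\le Ca|u|$. In closed loop $\psi$ is bounded by a constant, so the right side of (A4) is at most $Ca|u|\sqrt{t-s}$.

In open loop, $|\varphi^{(l)}|\le C\sqrt{p_j}\,K^l\le C$ for $l\le r$.

In closed loop, $\int k^{(l)}=0$ for $l\ge1$. With $X=X^{u_\Theta}$, this gives
$$|m^{(l)}(t)|\le\int|k^{(l)}(\tau)|\,|X(t-\tau)-X(t)|\,d\tau,\qquad\|m^{(l)}(t)\|_2\le Ca\,\delta^{1/2-l}.$$
Since $a^2\delta^{1/2-r}=4B^2$, the Leibniz rule proves statement 2.

*Divergence.* Given the past record, the log-likelihood ratio of $\varepsilon=1$ against $\varepsilon=-1$ is $2(X+a^2L[X])$. Here $X=X^{u_\Theta}$ and $L[X](t)=\int^t\psi^2m[X]$, with $m[X]=0$ in open loop. So the conditional drift in (4) is
$$D_\Theta=u_\Theta\,a\psi\,F[X^{u_\Theta}],\qquad F[X]=\tanh(X+a^2L[X])-m[X].$$
It is claimed that, under $P_\Theta$ and for $|u|,|u'|\le1$,
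$$\|F[X^u](t)-F[X^{u'}](t)\|_2\le Ca\sqrt\delta\,|u-u'|.\tag{A5}$$

In open loop this follows from (A4), because $\tanh$ is 1-Lipschitz.

In closed loop, differentiate along the segment from $u$ to $u'$. Denote this derivative by $\partial$, and put $H=X^{u'-u}$ and $Z=X+a^2L$. Then
$$\partial F=(H-k*H)-H\tanh^2Z+k*(H\tanh^22X)+a^2(1-\tanh^2Z)\,\partial L.$$
By (A4), the first term has $L_2(\mathbb P)$ norm at most $Ca\sqrt\delta\,|u-u'|$. For the other three, use
$$|\tanh\tau|\le|\tau|,\qquad|L|\le\tfrac12,\qquad|\partial L|\le\int\psi^2\,(k*|H|).$$
Hölder's inequality and (A4) bound each of them by $Ca^3|u-u'|$. Finally, $a^2\le Cp_j\le C\sqrt\delta$. This proves (A5).

Since $F[0]=0$, (A5) also gives $\|F[X^u](t)\|_2\le Ca\sqrt\delta$. Therefore
$$\|D_\Theta-D_{\Theta'}\|_2\le Ca^2\sqrt\delta\,|\psi|\,|\Theta-\Theta'|.$$
By (4), the $nK$ slots of cell $j$ contribute at most
$$C|\Theta-\Theta'|^2\,p_j^2\,\delta/K\tag{A6}$$
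to the divergence. For both types $\delta/K\le p_j^{1/\beta}$, and (A1) follows. ∎

### B. Proof of Theorem 1

*Part 1.* Since $\rho_j\le1$, the choice (18) gives
$$\rho_j^2\sigma_j\le2\rho_j^{q'},\qquad\rho_j\sigma_j^{-\beta}\le\rho_j^{q'}.$$
By (14), the martingales $\sum\rho_jN_j$ and $\sum\rho_jN_j'$ are bounded in mean square, so they converge almost surely. The series $\sum\rho_jd_j$ has a finite mean, so it also converges almost surely.

Let $\Theta_\infty$ be the final parameter value. Identity (15) holds with $\Theta_\infty$ on all but finitely many cells. Hence there is an almost surely finite $Z$ such that, for all integer $t$ and unit $e$,
$$|\Upsilon(t)-\Omega(t)\Theta_\infty|\le Z,\qquad e^T\Omega(t)e\ge\kappa\lambda(t)-Z,$$
where $\lambda(t)$ is the left side of (10). By Proposition 2, $\lambda(t)\to\infty$. So $\Omega(t)$ is eventually invertible, and
$$|\hat\Theta(t)-\Theta_\infty|\le\frac Z{\kappa\lambda(t)-Z}\to0.$$

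*Part 2.* Take a feasible $p\in\ell_q$ in (2). It is bounded, so Lemma 1 applies to the two vectors $\Theta,\Theta'$. The resulting regressors meet $\mathcal S$ and satisfy Assumption 1.

Suppose an estimator converges in probability for both vectors and every fixed sign sequence. By dominated convergence it also converges for random signs. The event $|\hat\Theta(t)-\Theta|<|\Theta-\Theta'|/2$ then has probability tending to one under $P_\Theta$ and to zero under $P_{\Theta'}$. This forces $\mathrm{KL}_t(P_\Theta,P_{\Theta'})\to\infty$, contrary to (A1). ∎

### C. Proofs of Theorems 2 and 3

*A common upper bound.* Let $\Theta$ be constant on $[s;t]$. Let $\mathcal S'$ be a schedule inside $[s;t]$ with $\alpha_k\le T_k$, index $\Lambda$ and minimizer $p$. Define its tuning by
$$\rho_j=p_j^{q-1},\qquad\sigma_j=\big\lceil(A/p_j)^{1/\beta}\big\rceil,\qquad A=\max\Big\{4,\frac{24C_0}{\kappa\eta}\Big\}.\tag{A7}$$
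Suppose the list contains this tuning, up to a common factor in the weights. It will be shown that
$$\mathbb P\{\varphi\text{ meets }\mathcal S'\text{ and }|\tilde\Theta(t)|>C\sqrt{\ell/\Lambda}\}\le\eta.\tag{A8}$$
Always $|\tilde\Theta|\le2M$ and $\ell\ge1$. So (A8) holds for any list if $\Lambda$ is below a constant $\Lambda_0=\Lambda_0(n,r,M,\eta)$. Assume $\Lambda\ge\Lambda_0$, with $\Lambda_0$ large.

Consider any listed tuning supported in $[s;t]$. By (15), each entry of $\Upsilon-\Omega\Theta$ is the final value of a continuous martingale with quadratic variation at most $M_1^2V$. Apply (3) with $a=\sqrt{\ell/Q}/M_1$ and take a union bound. With probability at least $1-2nDe^{-\ell}=1-\eta/2$, the vector $\Theta$ lies in $\mathcal C(\lceil s\rceil)$. On this event $\hat\Theta(t)$ lies in the same set.

For the tuning (A7), the inequalities $p_j\le4\le A$ and the identity $1/\beta=q-2$ give
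$$Q\le2A^{1/\beta}\Lambda,\qquad\sum_j\rho_j\sigma_j^{-\beta}\le\Lambda/A.$$
By (14) and Markov's inequality, with probability at least $1-\eta/2$,
$$\sum_j\rho_jd_j\le\frac{\kappa\Lambda}4,\qquad\Big\|\sum_j\rho_jN_j\Big\|^2\le\frac{6C_0Q}\eta,\qquad V\le\frac{6C_0Q}\eta.$$
For large $\Lambda_0$, the middle bound implies $\|\sum_j\rho_jN_j\|\le\kappa\Lambda/4$.

If $\varphi$ meets $\mathcal S'$, then (8) and (13) give $e^T\Omega(t)e\ge\kappa\Lambda/2$ for all unit $e$. Both $\Theta$ and $\hat\Theta(t)$ pass the test (19), so
$$\tfrac12\kappa\Lambda\,|\tilde\Theta|\le|\Omega\tilde\Theta|\le2\sqrt n\,M_1\sqrt{\ell Q}\,(1+6C_0/\eta).$$
This proves (A8).

*Theorem 2, part 1.* Apply (A8) with $s=0$ and $D=1$.

*Theorem 3, part 1.* For each integer $s'\in[0;t)$, list the tuning (A7) of the windows inside $[s';t]$, if there are any. Then $D\le t$, and $s'=\lceil s\rceil$ gives the tuning of $\mathcal S'$. Apply (A8).

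*Theorem 3, part 2.* Here $D\le t^3$. For the single window $J$, the minimizer is the constant $p=\alpha/T\le1$, and $\Lambda=Tp^q$. Enlarge $\Lambda_0$ so that $\Lambda_0\ge A^{1/\beta}$. For $\Lambda\ge\Lambda_0$,
$$(A/p)^{1/\beta}\le A^{1/\beta}p^{-q}=A^{1/\beta}T/\Lambda\le t.$$
So the list contains (A7) up to a common factor in the weights, and (A8) applies.

*Theorem 2, part 2.* Apply Lemma 1 to the minimizer $p$, with $\bar p=4$ and $R=1$. This fixes $M_0$. Take $\Theta=0$ and $\Theta'=\Delta e_1$, where $\Delta=\min(1,c\Lambda^{-1/2})$. Choose $c$ so small that the right side of (A1) is at most $1/2$.

By Pinsker's inequality, the total variation distance between the two laws is at most $1/2$. The events $|\hat\Theta-\Theta|<\Delta/2$ and $|\hat\Theta-\Theta'|<\Delta/2$ are disjoint. Hence, under at least one of the two laws, the error is at least $\Delta/2$ with probability at least $1/4$. ∎

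### D. Proofs of the Corollaries and Proposition 4

*Corollary 1.* For non-overlapping windows, Jensen's inequality shows that the best choice is $p_j=\alpha_k/T_k$ on $J_k$.

For the windows $[0;N]$, any feasible $p$ satisfies $\alpha_N/N\le N^{-1}\sum_{j<N}p_j$. By Hardy's inequality [16], this averaging operator and its adjoint are bounded on $\ell_q$. So $p\in\ell_q$ implies $(\alpha_N/N)\in\ell_q$.

Conversely, let $(\alpha_N/N)\in\ell_q$. The adjoint operator maps this sequence to $p_j=\sum_{N>j}\alpha_N/N^2$, which therefore belongs to $\ell_q$. It is feasible, because
$$\sum_{j<N}p_j\ge N\alpha_N\sum_{l\ge N}l^{-2}\ge\alpha_N.\qquad∎$$

*Corollary 2.* With sums over cell $j$, put
$$\Omega_j=\sum(X_lX_l^T-\mathbb Ev_lv_l^T),\qquad\Upsilon_j=\sum(X_lY_l-\mathbb Ev_lw_l).$$
Then $\Omega_j-G_j$ are martingale differences with bounded second moments. After the last jump, so are $\Upsilon_j-\Omega_j\Theta_\infty$. Proposition 2 with $q=2$ gives square-summable weights, and the proof of part 1 of Theorem 1 applies with $d_j=0$.

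For necessity, use the open-loop construction of Lemma 1 with $K=1$. The bound (A6) does not depend on how $K$ is chosen, so the divergence is at most $C|\Theta-\Theta'|^2\sum p_j^2$. The slot statistics $\Gamma\int\psi\,dz$ are samples of the required form, with $G_j\ge p_jI$. Passing to them cannot increase the divergence. The proof ends as in part 2 of Theorem 1. ∎

*Proposition 4.* Fix a smooth regressor supported inside one cell, with Gram matrix at least $I$. Independently for each $k$, place a copy of it in a uniformly chosen cell of $[2^k;2^{k+1}]$.

On this block, the density of the increments of $z$ with respect to Wiener measure is the average of $2^k$ independent positive variables with mean one and a fixed finite variance. Its variance is $O(2^{-k})$, and this bounds the squared Hellinger distance.

By Kakutani's theorem [17], product laws with equivalent factors and summable squared Hellinger distances are equivalent. So, for every $\Theta$, the law of the whole record is equivalent to Wiener measure. An estimator cannot converge in probability to different limits under equivalent laws. By dominated convergence, it must therefore fail for some $\Theta$ and some fixed placement. ∎

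## REFERENCES

[1] A. Glushchenko, V. Petrov, K. Lastochkin, "Exponential convergence of piecewise-constant parameters identification under finite excitation condition," arXiv:2106.02108, 2021.

[2] A. Glushchenko, K. Lastochkin, "Unknown piecewise constant parameters identification with exponential rate of convergence," arXiv:2203.11685, 2022.

[3] S. Aranovskiy, A. Bobtsov, R. Ortega, A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] A. Saoud, R. S. Johnson, R. G. Sanfelice, "Robust hybrid finite-time parameter estimation without persistence of excitation," arXiv:2603.02534, 2026.

[5] T. L. Lai, C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[6] L. J. Gleser, "Estimation in a multivariate 'errors in variables' regression model: large sample results," *Ann. Statist.*, vol. 9, 1981.

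[7] T. Söderström, "Errors-in-variables methods in system identification," *Automatica*, vol. 43, 2007.

[8] T. Söderström, L. Wang, R. Pintelon, J. Schoukens, "Can errors-in-variables systems be identified from closed-loop experiments?" *Automatica*, vol. 49, 2013.

[9] S. Shklyar, "Consistency of the total least squares estimator in the linear errors-in-variables regression," arXiv:1810.09667, 2018.

[10] J. C. Chao, N. R. Swanson, "Consistent estimation with a large number of weak instruments," *Econometrica*, vol. 73, 2005.

[11] A. Mikusheva, L. Sun, "Inference with many weak instruments," *Rev. Econ. Stud.*, vol. 89, 2022.

[12] Yu. I. Ingster, I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[14] A. Goldenshluger, A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Math. Methods Statist.*, vol. 6, 1997.

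[15] R. S. Liptser, A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.

[16] G. H. Hardy, J. E. Littlewood, G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.

[17] S. Kakutani, "On equivalence of infinite product measures," *Ann. of Math.*, vol. 49, 1948.
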